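# Quantile Generalization Bounds for Adversarial Risk in Stochastic Neural Networks: The Exact Second-Order Term

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk certificate guarantees, from the training data alone, that a model will withstand adversarial examples on unseen inputs. The certificate of Mustafa et al. (2024) for smoothed stochastic networks charges the KL divergence $K$ between posterior and prior, which is the mean of their log-likelihood ratio. We prove that for Gaussian posteriors this mean can be replaced by a penalized *lower quantile*, for every architecture, data distribution and prior. With a Gaussian prior of comparable covariance, the charge falls from $K$ to $K-(1-o(1))\sqrt{V\ln V}$ when $K$ is polynomial in the sample size. Here $V\asymp K$ is the variance of the log-likelihood ratio. The result is then stronger than the PAC-Bayes-kl bound would be with its logarithmic term deleted. A matching construction shows that the correction is optimal, including its leading constant.

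## 1 INTRODUCTION

Deep neural networks can be misled by small perturbations of their inputs, so safety-critical uses call for guarantees on the adversarial population risk. Mustafa et al. (2024) obtained non-vacuous guarantees of this kind by combining randomized smoothing (Cohen et al., 2019) with the PAC-Bayes-kl inequality. For $n$ samples and confidence $1-\delta$, their complexity term is $K+\ln(2\sqrt n/\delta)$.

For unrestricted posteriors, only the logarithm leaves room for improvement, and whether it can be deleted is a question of Langford (2002). The posteriors that Mustafa et al. train, however, are Gaussian. In this paper we show that for Gaussian posteriors the correct correction to $K$ is negative, and we determine it asymptotically. When prior and posterior have the same covariance, it is $-\sqrt{2K\ln K}$. The classifier, the attacker and the empirical loss remain unchanged, and no additional evaluations of the network are needed.

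## 2 RELATED WORK

We review the closest results and the sources of our tools.

**Certificates For Adversarial Risk** Non-vacuous bounds for stochastic deep networks are due to Dziugaite and Roy (2017). Viallard et al. (2021) and Xiao et al. (2023) gave PAC-Bayesian analyses of robustness. Our starting point is Theorem 1 of Mustafa et al. (2024), who also suggested that smoothing in weight space helps explain the strength of such bounds. Sharper pointwise certificates (Mohapatra et al., 2020) are complementary to our result, whose proof applies to any binary loss.

**Refinements Of The PAC-Bayes-kl Bound** The term $\ln(2\sqrt n)$ is due to Maurer (2004). Foong et al. (2021) proved that no bound derived from the generic PAC-Bayes theorem can beat the conjectured complexity $K+\ln(1/\delta)$. Jang et al. (2023) sharpen the measure of deviation while retaining the budget $K+O(\ln(n/\delta))$. Kuzborskij et al. (2024) replace KL by another divergence. These results hold for all posteriors, and Proposition 1 shows that our gain is impossible at that generality. Blanchard and Fleuret (2007) and Hellström and Durisi (2020) bound the risk of one draw by its own likelihood ratio, or by the upper tail of that ratio. We bound the risk of the whole posterior by the lower tail.

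**Second-Order Terms In Information Theory** Lower quantiles of likelihood ratios govern channel coding. Our lower bound adapts orthogonal signalling with threshold decoding (Feinstein, 1954; Polyanskiy et al., 2011). The closest analogue of our upper bound is by Kochman et al. (2020), who prove an unavoidable second-order loss in expected distortion for a binary source and channel. We also use the exponential tilting of Catoni (2007) and the rotation argument of Kindler and O'Donnell (2012).

## 3 QUANTILE GENERALIZATION BOUNDS IN AN ADVERSARIAL SETTING

Section 3.1 fixes the notation and Section 3.2 states the main bound. Section 3.3 puts it in closed form, and Section 3.4 shows that it is optimal.

### 3.1 Problem Setting

Let $S=(z_1,\dots,z_n)$ be an i.i.d. sample of pairs $z=(x,y)$ from a distribution $P$, with $x\in\mathbb R^d$ and finitely many labels. Let $h(W;x)$ be a measurable classifier with weights $W\in\mathbb R^p$. Its smoothed version is
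$$g(W;x)=\arg\max_c\ \Pr_{\epsilon\sim\mathcal N(0,\sigma^2I)}[h(W;x+\epsilon)=c].$$
The adversarial loss $\ell_{\rm adv}(W,z)$ is $1$ if $g(W;\tilde x)\ne y$ for some $\|\tilde x-x\|_2<R$, and $0$ otherwise.

Let $p_A\ge p_B$ be the two largest class probabilities at $x$, and let $\Phi$ be the standard normal CDF. The robust loss $\tilde\ell(W,z)$ is $0$ if $g(W;x)=y$ and $\Phi^{-1}(p_A)-\Phi^{-1}(p_B)\ge2R/\sigma$, and $1$ otherwise. Our upper bounds also hold if $p_A$ and $p_B$ are replaced by fixed valid lower and upper bounds. In either case $\ell_{\rm adv}\le\tilde\ell$ (Fact 1, Appendix B).

For a posterior $Q$, write $L(Q,\ell)$ and $\widehat L(Q,S,\ell)$ for the population and empirical risks averaged over $W\sim Q$. Let $\mathrm{kl}$ be the binary KL divergence and $\mathrm{KL}^{-1}(u,c)=\sup\{v\in[0,1]:\mathrm{kl}(u,v)\le c\}$. Theorem 1 of Mustafa et al. states that, for a fixed prior $Q^0$, with probability $1-\delta$ every $Q$ satisfies
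$$L(Q,\ell_{\rm adv})\le \mathrm{KL}^{-1}\Big(\widehat L(Q,S,\tilde\ell),\ \frac{\mathrm{KL}(Q\|Q^0)+\ln(2\sqrt n/\delta)}n\Big).\tag{1}$$

Fix a reference covariance $\Sigma_0\succ0$ before seeing the data. For $Q=\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$, let $\kappa(Q)$ be the least $\kappa\ge1$ such that $\kappa^{-1}\Sigma_0\preceq\Sigma\preceq\kappa\Sigma_0$. Throughout, $C$ denotes an absolute constant that may change between occurrences.

### 3.2 PAC-Bayesian Bounds With A Quantile Complexity

We first define the quantity that replaces the KL divergence.

**Definition 1** (Quantile Complexity)**.** Let $Q$ have Lebesgue density $q$, and let $q^0$ be the density of the absolutely continuous part of $Q^0$. Put $\imath_Q=\ln(q/q^0)$. For $\tau\ge1$, define
$$\mathrm{QC}_\tau(Q\|Q^0)=\inf_{b\in\mathbb R}\Big\{b+\frac{\tau}{Q(\imath_Q<b)}\Big\},\qquad \tau/0:=\infty .$$

While $\mathrm{KL}(Q\|Q^0)$ is the mean of $\imath_Q$ under $Q$, the quantile complexity lets us pay any $a$-quantile of $\imath_Q$, plus a fee $\tau/a$. It is positive, because $Q(\imath_Q<b)\le e^b$.

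**Theorem 1** (Main Result)**.** *There is an absolute constant $C_0$ with the following property. Let $n\ge16$, $\delta\in(0,1)$, and let $Q^0$ be any prior. With probability at least $1-\delta$ over $S$, inequality (1) holds for all posteriors and, simultaneously, every nondegenerate Gaussian posterior $Q$ satisfies*
$$L(Q,\ell_{\rm adv})\le \mathrm{KL}^{-1}\Big(\widehat L(Q,S,\tilde\ell),\ \frac{\mathrm{QC}_\tau(Q\|Q^0)+\ln(2\sqrt n/\delta)}n\Big),\qquad \tau=C_0\,\kappa(Q)^8\ln^2n,\tag{2}$$
*whenever the right-hand side is at most $1-1/n$.*

Both the mean and the full covariance of $Q$ may be learned from $S$. Since (1) and (2) hold on one event, reporting the better of the two costs nothing.

The proof is in Appendix A.1, and its idea is as follows. Let a learner choose $Q_S$, and let $\bar q$ be the density of $Q_S$ averaged over samples. The usual change of measure has a slack $\Delta\ge0$. Because the loss is binary and Gaussian weights vary continuously, a small slack forces independent draws from $Q_S$ to make nearly the same mistakes. This in turn forces $\ln(q_S/\bar q)$ to be nearly constant under $Q_S$. That constant is the true cost of choosing $Q_S$. It can rarely exceed $\imath_{Q_S}$ by much, so it must lie in the lower tail of $\imath_{Q_S}$.

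**Comparison To Related Work** Let $Q^0=\mathcal N(\mu_0,\Sigma_0)$, $K=\mathrm{KL}(Q\|Q^0)$ and $V=\mathrm{Var}_Q(\imath_Q)$. Table 1 compares the complexity terms when $\kappa(Q)$ is bounded and $n^c\le K\le n/2$ for a fixed $c>0$. The common term $\ln(1/\delta)$ is omitted.

| Result | Complexity |
|---|---|
| Mustafa et al. (2024) | $K+\ln(2\sqrt n)$ |
| Limit of the generic PAC-Bayes theorem (Foong et al., 2021) | $K$ |
| This work (Theorems 1 and 2) | $K-(1-o(1))\sqrt{V\ln V}$ |
| Lower bound (Theorem 3) | $K-(1+o(1))\sqrt{V\ln V}$ |

Table 1: Complexity terms for Gaussian posteriors.

**On The Importance Of Gaussian Posteriors** Some restriction on the posterior is necessary, even when the prior is Gaussian.

**Proposition 1.** *For each $n\ge16$ there is a problem with a Gaussian prior in which, with probability at least $1-1/n$, some non-Gaussian $Q$ satisfies $L(Q,\ell_{\rm adv})>\widehat L(Q,S,\tilde\ell)=1/4$ and, for all $\tau\ge1$,*
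$$n\,\mathrm{kl}\big(\tfrac14,L(Q,\ell_{\rm adv})\big)\ \ge\ \mathrm{KL}(Q\|Q^0)-1\ \ge\ \mathrm{QC}_\tau(Q\|Q^0)+\sqrt n-C\tau .$$

### 3.3 Computing The Certificate

Let $Q^0=\mathcal N(\mu_0,\Sigma_0)$. Choose coordinates in which $Q^0=\mathcal N(0,I)$ and $Q=\mathcal N(m,\mathrm{diag}(r))$. Then
$$K=\tfrac12\sum_j\big(m_j^2+r_j-1-\ln r_j\big),\qquad V=\sum_j\big(r_jm_j^2+\tfrac12(r_j-1)^2\big).$$
The identity $r-1-\ln r=\int_1^r\frac{t-1}t\,dt$ gives $2K/\kappa\le V\le2\kappa K$, where $\kappa=\kappa(Q)$.

**Theorem 2.** *With $\tau$ as in Theorem 1, if $V\ge e^9\tau^2$, then*
$$\mathrm{QC}_\tau(Q\|Q^0)\le K-\sqrt{V\ln(V/\tau^2)}+7\sqrt V .$$

For diagonal posteriors, the improvement therefore costs one more sum over the weights. Any upper confidence bound on $\widehat L(Q,S,\tilde\ell)$ can be substituted into (2), at the price of its failure probability.

A poorly matched prior can make the gain much larger. If $Q^0$ is uniform on a box, (1) is vacuous for every Gaussian posterior, whereas $\mathrm{QC}_\tau$ is finite. As a second example, take $\Sigma_0=1$, $Q=\mathcal N(0,1)$ and $Q^0=\mathcal N(0,\varepsilon)$ with $\varepsilon\le1/\tau$. Then $K\asymp1/\varepsilon$ and $\imath_Q(w)\le w^2/(2\varepsilon)$. Choosing $b=(\tau^2/\varepsilon)^{1/3}$ gives $\mathrm{QC}_\tau\le C\tau^{2/3}K^{1/3}$.

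### 3.4 Optimality Of The Certificate

The correction $\sqrt{V\ln V}$ is sharp whether the divergence comes from the mean, the covariance, or both.

**Theorem 3.** *There is an absolute constant $C_1$ with the following property. Let $n\ge16$ and $R,\sigma>0$. Let $(\kappa,K,V)$ be the parameters of any Gaussian pair as in Section 3.3, with $V\ge C_1\kappa^4$, $K\le n/2$ and*
$$K':=K-\sqrt{V\ln V}-2\kappa\sqrt V-C_1\ln n>0 .$$
*Then there are a classifier, a data distribution, a Gaussian prior, and finitely many Gaussian posteriors with the same parameters $(\kappa,K,V)$, such that with probability at least $1-1/n$ one of these posteriors satisfies*
$$L(Q,\ell_{\rm adv})>\mathrm{KL}^{-1}\big(\widehat L(Q,S,\tilde\ell),K'/n\big).$$

## 4 LIMITATIONS

For a well-matched Gaussian prior the gain is of second order, and Theorem 3 shows that no more is possible without further information about the problem. Our constants are large. We report no experiments and do not claim better numerical certificates on MNIST or CIFAR-10. The optimal dependence of $\tau$ on $\kappa$ and $n$ remains open.

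## A MISSING PROOFS

The standard facts used below are stated in Appendix B.

### A.1 Proof Of Theorem 1

A linear change of weight coordinates preserves likelihood ratios, so assume $\Sigma_0=I$. Let $\mathcal G_\kappa$ be the set of Gaussians with $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$. Write $\ell=\tilde\ell\in\{0,1\}$ and $L(w)=\mathbb E_z\ell(w,z)$.

For equivalent probability measures $\pi_1,\pi_2$, let $B(\pi_1,\pi_2)=-\ln\int\sqrt{d\pi_1d\pi_2}$, and let $\pi_{12}$ be the probability measure proportional to $\sqrt{d\pi_1d\pi_2}$. The quantity $B$ is additive over products. Expanding the logarithms shows that, for every $\pi$,
$$\mathrm{KL}(\pi\|\pi_1)+\mathrm{KL}(\pi\|\pi_2)=2\,\mathrm{KL}(\pi\|\pi_{12})+2B(\pi_1,\pi_2).\tag{3}$$

Fix $\lambda>0$, and put $\lambda_-=\min(\lambda,1)$ and $\lambda_+=\max(\lambda,1)$. Define tilted data distributions $dP_w=p_w\,dP$ by
$$p_w(z)=\frac{e^{-\lambda\ell(w,z)}}{1-(1-e^{-\lambda})L(w)},\qquad \Psi(w,S)=\sum_{i=1}^n\ln p_w(z_i).$$
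Thus $e^{\Psi(w,\cdot)}=dP_w^n/dP^n$ and $|\ln p_w|\le\lambda$. We write $\mathrm{TV}$ for half the $L^1$ distance.

**Lemma 1.** *For all $w,w'$, with $T=\mathrm{TV}(P_w,P_{w'})$,*
$$\text{(a)}\quad B(P_w,P_{w'})\ge\frac{\lambda_-T}{17},\qquad\qquad \text{(b)}\quad \ln\int\Big(\frac{p_w}{p_{w'}}\Big)^{1/\lambda_+}dP_w\le13\lambda_-T .$$

*Proof.* Write $p=p_w$, $p'=p_{w'}$ and $u=\ln(p/p')$. All integrals below are against $P$.

(a) Since the loss is binary, distinct values of $u$ differ by at least $\lambda$. Hence $u$ is constant on $A=\{|u|<\lambda/2\}$, and $p-p'$ has constant sign there. As $\int(p-p')=0$, we get $\int_A|p-p'|\le\int_{A^c}|p-p'|$, so the latter integral is at least $T$. On $A^c$,
$$(\sqrt p-\sqrt{p'})^2=\tanh(|u|/4)\,|p-p'|\ge\tanh(\lambda/8)\,|p-p'| .$$
Therefore $B\ge\frac12\int(\sqrt p-\sqrt{p'})^2\ge\frac12\tanh(1/8)\lambda_-T\ge\lambda_-T/17$.

(b) We have $|u|\le2\lambda$. If $\lambda\le1$, the integral in (b) equals
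$$1+\int|p-p'|\,|e^u-1|\le1+2(e^{2\lambda}-1)T\le1+13\lambda T .$$
If $\lambda>1$, then $e^{u/\lambda}-1\le e^2(1-e^{-u})$ for $0\le u\le2\lambda$. The integral is then at most $1+e^2\int(p-p')_+=1+e^2T$. □

**Lemma 2.** *For $Q,Q'\in\mathcal G_\kappa$ and any probability measure $\pi$,*
$$\mathbb E_\pi\|\nabla\ln q-\nabla\ln q'\|^2\le64\kappa^3\big(\mathrm{KL}(\pi\|Q)+\mathrm{KL}(\pi\|Q')\big).$$

*Proof.* Let $G$ be the Gaussian with density $\gamma\propto\sqrt{qq'}$. Its precision matrix is the average of those of $Q$ and $Q'$, so $G\in\mathcal G_\kappa$. The map $s=\nabla\ln q-\nabla\ln q'=2\nabla\ln(q/\gamma)$ is $\kappa$-Lipschitz. By the transport inequality in Fact 4,
$$\mathbb E_\pi\|s\|^2\le2\,\mathbb E_G\|s\|^2+4\kappa^3\,\mathrm{KL}(\pi\|G).$$

Pass to coordinates in which $Q=\mathcal N(0,I)$ and $G=\mathcal N(m,\mathrm{diag}(r))$. Here $\kappa^{-2}\le r_j\le2$, so $r_j-1-\ln r_j\ge(r_j-1)^2/4$. In these coordinates,
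$$\mathbb E_G\|\nabla\ln(q/\gamma)\|^2=\sum_j\Big(m_j^2+\frac{(r_j-1)^2}{r_j}\Big)\le8\kappa^2\,\mathrm{KL}(G\|Q).$$
Returning to the original coordinates multiplies squared gradient norms by at most $\kappa$. Also, (3) with $\pi=G$ gives $\mathrm{KL}(G\|Q)\le2B(Q,Q')$. Hence $\mathbb E_G\|s\|^2\le64\kappa^3B(Q,Q')$, and (3) completes the proof. □

**Lemma 3.** *Let $Q\in\mathcal G_\kappa$, let $k\ge2$ be an integer, and put $\eta=2\kappa/k^2$. Let $(W_t)$ solve $dW_t=\nabla\ln q(W_t)\,dt+\sqrt2\,d\beta_t$, where $W_0\sim Q$ and $\beta$ is Brownian motion. If $W,W'\sim Q$ are independent, then every bounded measurable $f$ satisfies*
$$\mathbb E|f(W)-f(W')|\le k\,\mathbb E|f(W_0)-f(W_\eta)| .$$

*Proof.* By integrating over level sets, we may assume that $f$ is an indicator. Let $\mu$ be the mean of $Q$, let $\theta=\pi/(2k)$, and put
$$X_i=\mu+\cos(i\theta)(W-\mu)+\sin(i\theta)(W'-\mu),\qquad 0\le i\le k.$$
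All pairs $(X_i,X_{i+1})$ have the same law, so $\mathbb E|f(W)-f(W')|\le k\,\mathbb E|f(X_0)-f(X_1)|$.

Since $\theta\le\pi/4$, we have $-\ln\cos\theta\le\frac12\tan^2\theta\le2/k^2$. That is, $e^{-\eta/\kappa}\le\cos\theta$. Fact 5 now gives $\mathbb Ef(W_0)f(W_\eta)\le\mathbb Ef(X_0)f(X_1)$. For an indicator, this is equivalent to $\mathbb E|f(X_0)-f(X_1)|\le\mathbb E|f(W_0)-f(W_\eta)|$. □

We now come to the central estimate. Let $E$ be a set of samples with $P^n(E)>0$. Let $S\mapsto Q_S\in\mathcal G_\kappa$ be a measurable map on $E$ with finitely many values. Draw $S\sim\nu:=P^n(\cdot\mid E)$ and then $W\sim Q_S$. Let $\bar q$ be the density of $W$, a finite Gaussian mixture, and let $\nu_w$ be the law of $S$ given $W=w$.

Write $I$ for mutual information. Since $d\nu_w/d\nu=q_S(w)/\bar q(w)$,
$$\Delta:=\mathbb E\,\mathrm{KL}(\nu_W\|P_W^n)=I(S;W)+\ln\frac1{P^n(E)}-\mathbb E\Psi(W,S).\tag{4}$$
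Define also
$$F:=\mathbb E\|\nabla\ln q_S(W)-\nabla\ln\bar q(W)\|^2 .$$
Both quantities are finite.

**Lemma 4.** $F\le C\kappa^7\lambda_+^2\Delta$.

*Proof.* Given $(S,W)$, independently draw $W'\sim Q_S$ and $S'\sim\nu_W$. Then $W'-S-W-S'$ is a Markov chain, and $(S,S',W)$ has the same law as $(S',S,W)$. Put
$$J=I(S';W\mid S),\qquad D=n\lambda_-\,\mathbb E\,\mathrm{TV}(P_W,P_{W'}).$$
We bound $F$ by $J$, then $J$ by $D$, and finally $D$ by $F$.

*Step 1.* Let $\pi$ be the law of $W$ given $(S,S')$. By symmetry,
$$\mathbb E\,\mathrm{KL}(\pi\|Q_S)=\mathbb E\,\mathrm{KL}(\pi\|Q_{S'})=J .$$
Moreover $\nabla\ln\bar q(W)=\mathbb E[\nabla\ln q_S(W)\mid W]$, and $S,S'$ are i.i.d. given $W$. Lemma 2 yields
$$F=\tfrac12\mathbb E\|\nabla\ln q_S(W)-\nabla\ln q_{S'}(W)\|^2\le64\kappa^3J.\tag{5}$$

*Step 2.* The chain rule and data processing give
$$J=I(S';W)-I(S';S)\le I(S;W)-I(S';W').$$
For every $w$ we have $\int e^{\Psi(w,\cdot)}d\nu\le1/P^n(E)$. By Fact 3, therefore,
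$$I(S';W')\ge\mathbb E\Psi(W',S')-\ln\frac1{P^n(E)} .$$
Using (4) and $\mathbb E\Psi(W,S)=\mathbb E\Psi(W,S')$, we obtain
$$J\le\Delta+\mathbb E\big[\Psi(W,S')-\Psi(W',S')\big].$$

Given $(W,W')$, the law of $S'$ is $\nu_W$. Apply Fact 3 with reference measure $P_W^n$ to the function $(\Psi(W,\cdot)-\Psi(W',\cdot))/\lambda_+$. By Lemma 1(b), the last expectation is at most $\lambda_+(\Delta+13D)$. Thus
$$J\le\lambda_+(2\Delta+13D).\tag{6}$$

*Step 3.* Given $S$, run the diffusion of Lemma 3 for $Q_S$ from $W_0=W$. Each pair $(S,W_t)$ has the law of $(S,W)$. Let $\mathsf R(w,\cdot)$ be the time-$\eta$ transition kernel of the diffusion with drift $\nabla\ln\bar q$. This drift is smooth, has linear growth, and does not depend on $S$. By Fact 6,
$$I(S;W_\eta\mid W_0)\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(W_\eta\mid S,W_0)\,\|\,\mathsf R(W_0,\cdot)\big)\le\eta F/4 .$$

Let $\rho$ be the law of $S$ given $(W_0,W_\eta)$. Then
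$$\mathbb E\,\mathrm{KL}(\rho\|P^n_{W_0})=I(S;W_\eta\mid W_0)+\Delta\le\Delta+\eta F/4 .$$
By reversibility, the same bound holds with $P^n_{W_\eta}$ in place of $P^n_{W_0}$. Adding the two bounds and using (3) gives
$$n\,\mathbb EB(P_{W_0},P_{W_\eta})\le\Delta+\eta F/4 .$$

Apply Lemma 3, conditionally on $S$, to $f(w)=p_w(z)$, and integrate over $z$. Together with Lemma 1(a), this gives
$$D\le k\,n\lambda_-\,\mathbb E\,\mathrm{TV}(P_{W_0},P_{W_\eta})\le17k\Delta+\frac{17\kappa F}{2k}.\tag{7}$$

Combining (5), (6) and (7),
$$F\le64\kappa^3\lambda_+\big((2+221k)\Delta+111\kappa F/k\big).$$
For $k=\lceil15000\kappa^4\lambda_+\rceil$, the coefficient of $F$ on the right is below $1/2$. Rearranging proves the lemma. □

**Lemma 5.** *Fix $\kappa\ge1$, $\lambda>0$ and $\delta'\in(0,1)$. Let $\tau_0=C\kappa^8\lambda_+^2$, with $C$ sufficiently large. With probability at least $1-\delta'$, for all $Q\in\mathcal G_\kappa$ and $b\in\mathbb R$,*
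$$\mathbb E_{W\sim Q}\Psi(W,S)\le b+\frac{\tau_0}{4\,Q(\imath_Q<b)}+1+\ln\frac1{\delta'} .\tag{8}$$

*Proof.* We first reduce to finitely many pairs $(Q,b)$. A violation of (8) persists when $b$ is increased slightly, so $b$ may be taken rational. The left side is continuous in the parameters of $Q$, because $\Psi$ is bounded. By Fatou's lemma, $Q(\imath_Q<b)=\int q\,\mathbb I(q<e^bq^0)$ is lower semicontinuous in these parameters. Hence any violation is witnessed in a fixed countable family of pairs. By continuity of measure, it suffices to treat each finite subfamily.

Let $E$ be the event that some pair in such a subfamily violates (8), and suppose $P^n(E)>0$. For $S\in E$, let $(Q_S,b_S)$ be the first violating pair. Write $\imath_S=\imath_{Q_S}$ and $a_S=Q_S(\imath_S<b_S)>0$. We use the joint law of $(S,W)$ introduced before Lemma 4.

Put $u_S=\ln(q_S/\bar q)$ and $c_S=\mathbb E_{Q_S}u_S$, so that $\mathbb Ec_S=I(S;W)$. The Poincaré inequality (Fact 4) gives
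$$\mathbb E\big(c_S-u_S(W)\big)^2\le\kappa F .$$
Since $(\ln t)_+^2\le t$, we also have
$$\mathbb E\Big(\ln\frac{q^0(W)}{\bar q(W)}\Big)_+^2\le\int q^0\le1 .$$
Now $c_S-\imath_S=(c_S-u_S)+\ln(q^0/\bar q)$. Therefore, by Lemma 4,
$$\mathbb E\big[a_S(c_S-b_S)_+^2\big]\le\mathbb E\big(c_S-\imath_S(W)\big)_+^2\le2\kappa F+2\le\tau_0(\Delta+1).$$

Insert this lower bound on $\Delta$ into (4), and use $t-at_+^2/\tau_0\le\tau_0/(4a)$:
$$\mathbb E\Psi(W,S)\le\mathbb E\Big[c_S-\frac{a_S}{\tau_0}(c_S-b_S)_+^2\Big]+1+\ln\frac1{P^n(E)}\le\mathbb E\Big[b_S+\frac{\tau_0}{4a_S}\Big]+1+\ln\frac1{P^n(E)} .$$
Every $S\in E$ violates (8) at $(Q_S,b_S)$. Averaging these violations over $\nu$ and comparing with the last display gives $P^n(E)<\delta'$. □

*Proof of Theorem 1.* For $n\ge16$, the constant in Fact 2 satisfies $\xi_n\le1.8\sqrt n$. Facts 1 and 2 therefore give (1) with failure probability at most $0.9\delta$.

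For (2), define
$$\mathcal C_\lambda(u,v)=-\lambda u-\ln\big(1-(1-e^{-\lambda})v\big).$$
This function is increasing in $v$, and $\sup_{\lambda\ge0}\mathcal C_\lambda(u,v)=\mathrm{kl}(u,v)$ for $u\le v$. If $v\le1-1/n$, then $|\partial_\lambda\mathcal C_\lambda|\le1$ and $\partial_\lambda\mathcal C_\lambda\le ne^{-\lambda}$. Let $N=\lceil2n\ln n\rceil$ and $\Lambda=\{1/n,\dots,N/n\}$. These derivative bounds imply
$$\max_{\lambda\in\Lambda}\mathcal C_\lambda(u,v)\ge\mathrm{kl}(u,v)-1/n\qquad\text{for }u\le v\le1-1/n.\tag{9}$$

Apply Lemma 5 to each $\lambda\in\Lambda$ and each $\kappa=2^j$, $j\ge0$, with $\delta'=\delta/(20N2^j)$. The total failure probability is at most $0.1\delta$. Suppose that none of these events fails.

Given a Gaussian $Q$, choose $j$ with $\kappa(Q)\le2^j<2\kappa(Q)$, and write $\widehat L=\widehat L(Q,S,\tilde\ell)$. By Jensen's inequality and (8), for all $\lambda\in\Lambda$,
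$$n\,\mathcal C_\lambda\big(\widehat L,L(Q,\tilde\ell)\big)\le\mathbb E_Q\Psi(W,S)\le\mathrm{QC}_\tau(Q\|Q^0)+\ln(1/\delta)-2.\tag{10}$$
Here we used $\lambda_+\le3\ln n$, and took $C_0$ large enough that $\tau\ge\tau_0/4+3+\ln(20N2^j)$.

Let $v\le1-1/n$ be the right-hand side of (2). Then $n\,\mathrm{kl}(\widehat L,v)=\mathrm{QC}_\tau(Q\|Q^0)+\ln(2\sqrt n/\delta)$. If $L(Q,\tilde\ell)>v$, then (9) and the monotonicity of $\mathcal C_\lambda$ contradict (10). Hence $L(Q,\ell_{\rm adv})\le L(Q,\tilde\ell)\le v$. □

### A.2 Proof Of Theorem 2

We need two tail estimates for the log-likelihood ratio.

**Lemma 6.** *In the setting of Section 3.3, suppose that $V\ge C\kappa^4$ for a sufficiently large absolute $C$, and let $0\le y\le\sqrt{\ln V}$. Then $X=K-\imath_Q$ satisfies*
$$Q\big(X\ge y\sqrt V\big)\le2e^{-y^2/2},\qquad Q\big(X>(y-3)\sqrt V\big)\ge e^{-(y+3)^2/2}.$$

*Proof.* With independent standard normal variables $\zeta_j$,
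$$-X=\sum_j\Big(m_j\sqrt{r_j}\,\zeta_j+\frac{r_j-1}2(\zeta_j^2-1)\Big).$$
For $0\le t\le1/(2\kappa)$, let $\psi(t)=\ln\mathbb E_Qe^{tX}$. Then $\psi(0)=\psi'(0)=0$, and Gaussian integration gives
$$\psi''(t)=\sum_j\Big(\frac{r_jm_j^2}{(1+t(r_j-1))^3}+\frac{(r_j-1)^2}{2(1+t(r_j-1))^2}\Big).$$
Hence $|\psi''(t)-V|\le C\kappa tV$.

Take $t=y/\sqrt V$. The quantity $\kappa t(1+y^2)\le V^{-1/4}(1+\ln V)^{3/2}$ is as small as we wish. Consequently,
$$|\psi(t)-y^2/2|\le\ln2,\qquad|\psi'(t)-y\sqrt V|\le\sqrt V,\qquad\psi''(t)\le2V .$$
The first claim is Markov's inequality for $e^{tX}$.

Under the tilted law $e^{tX-\psi(t)}dQ$, Chebyshev's inequality gives $|X-y\sqrt V|<3\sqrt V$ with probability at least $1/2$. The $Q$-probability of this event is therefore at least
$$\tfrac12e^{\psi(t)-y(y+3)}\ge\tfrac14e^{-y^2/2-3y}\ge e^{-(y+3)^2/2}.\qquad\square$$

*Proof of Theorem 2.* We may take $C_0$ large enough that Lemma 6 applies. Let $y=\sqrt{\ln(V/\tau^2)}-3\ge0$ and $b=K-(y-3)\sqrt V$. Then $Q(\imath_Q<b)\ge\tau/\sqrt V$. Hence $\mathrm{QC}_\tau\le b+\sqrt V$, which is the stated bound. □

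### A.3 Proof Of Theorem 3

We first observe that any binary loss on a finite set can be realized as a robust loss. Place the points on a line, and give all of them the first of two labels. On each Voronoi cell, let $h(W;\cdot)$ be constant, and wrong exactly when the prescribed loss is $1$. Space the points so widely that the smoothing noise stays in the cell with probability greater than $\Phi(R/\sigma)$. Then both $\tilde\ell$ and $\ell_{\rm adv}$ equal the prescribed loss. It therefore suffices to construct a binary loss.

**The Construction** Let $(Q^0,Q)$ be the given pair, and put
$$b=K-\sqrt{V\ln V},\qquad a=Q(\imath_Q<b),\qquad M=\lfloor e^b/n^2\rfloor .$$
We have $b>C_1\ln n$, and Lemma 6 gives $a\le2/\sqrt V\le1/4$.

The weights consist of $M$ independent blocks $W_1,\dots,W_M$, each with law $Q^0$ under the prior. The posterior $Q_j$ gives block $j$ the law $Q$ and leaves the other blocks unchanged. Each $Q_j$ is Gaussian with parameters $(\kappa,K,V)$.

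Let $z$ be uniform on $\{0,1\}^M$. Given $W$, select the least index $i$ with $\imath_Q(W_i)\ge b$, and let the loss be the $i$th bit of $z$. If there is no such index, let the loss be $0$.

Under $Q_j$, some index is selected with a probability $s\ge1-a$ that does not depend on $j$. Since $Q^0(\imath_Q\ge b)\le e^{-b}$, an index other than $j$ is selected with probability at most $Me^{-b}\le n^{-2}$. Let $N_j$ count the sample points whose $j$th bit is $1$. The population and empirical risks then satisfy
$$L(Q_j)=\frac s2,\qquad\widehat L(Q_j)\le\frac{sN_j}n+\frac1{n^2}\le\frac{s(N_j+1)}n.\tag{11}$$

**Choosing The Posterior** Put $e_k=n\,\mathrm{kl}(k/n,1/2)$. On $0\le k\le\lfloor n/2\rfloor$, this sequence decreases from $n\ln2$ to at most $1$, in steps of size at most $1+\ln n$. Let $k$ be the least integer with $e_k\le\ln M-3\ln n$.

Since $\ln M\le n/2$, we have $k\ge1$. As $\ln M\ge b-2\ln n-1$, both $e_k$ and $e_{k+1}$ exceed $b-7\ln n-3>1$. In particular $k+1<n/2$.

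The counts $N_j$ are independent binomial variables, and
$$\Pr(N_j=k)\ge\frac{e^{-e_k}}{n+1}\ge\frac{n^3}{(n+1)M}.$$
So with probability at least $1-1/n$, some $j$ has $N_j=k$.

For $u\le1/2$,
$$\mathrm{kl}(su,s/2)=\int_u^{1/2}\frac{s(t-u)}{t(1-st)}\,dt\ge\frac s{2-s}\,\mathrm{kl}(u,1/2)\ge(1-2a)\,\mathrm{kl}(u,1/2).$$
By (11), the chosen posterior has $\widehat L(Q_j)<L(Q_j)$ and
$$n\,\mathrm{kl}\big(\widehat L(Q_j),L(Q_j)\big)\ge(1-2a)e_{k+1}\ge b-7\ln n-3-2aK .$$
Finally, $2aK\le4K/\sqrt V\le2\kappa\sqrt V$. For large $C_1$ the right side exceeds $K'$, which proves the theorem. □

### A.4 Proof Of Proposition 1

Let $z$ be uniform on $\{1,\dots,n^3\}$ and $Q^0=\mathcal N(0,I_{n^3})$. Realize the loss $\mathbb I(W_z<0)$ as in Appendix A.3. With probability at least $1-1/n$, the sample points are distinct. In that case, define $Q$ by reweighting the two half-lines in each sampled coordinate so that the negative one has mass $1/4$. Then
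$$\widehat L(Q)=\tfrac14,\qquad L(Q)=\tfrac12-\tfrac1{4n^2},\qquad K:=\mathrm{KL}(Q\|Q^0)=n\,\mathrm{kl}(\tfrac14,\tfrac12).$$
The first inequality follows because $\partial_v\mathrm{kl}(1/4,v)\le1$ on $[1/4,1/2]$.

Under $Q$, the ratio $\imath_Q$ is a sum of $n$ independent variables equal to $\ln\frac12$ with probability $\frac14$ and to $\ln\frac32$ otherwise. The probability $Q(\imath_Q<K-\sqrt n)$ is positive for every $n\ge16$, and it has a positive limit by the central limit theorem. It is therefore at least $1/C$. Taking $b=K-\sqrt n$ in Definition 1 gives the second inequality. □

## B BACKGROUND RESULTS

**Fact 1** (Cohen et al., 2019, Theorem 1)**.** The prediction of $g(W;\cdot)$ is constant on the open ball around $x$ of radius $\frac\sigma2(\Phi^{-1}(p_A)-\Phi^{-1}(p_B))$. Consequently $\ell_{\rm adv}\le\tilde\ell$ (Mustafa et al., 2024, Lemma 1).

**Fact 2** (Maurer, 2004)**.** Let $n\ge2$ and $\xi_n=e^{1/(12n)}\sqrt{\pi n/2}+2$. For a loss in $[0,1]$, with probability at least $1-\delta'$, every $Q$ satisfies
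$$n\,\mathrm{kl}(\widehat L(Q),L(Q))\le\mathrm{KL}(Q\|Q^0)+\ln(\xi_n/\delta').$$

**Fact 3** (Donsker–Varadhan)**.** For probability measures $\pi,\pi'$ and bounded measurable $f$, we have $\mathbb E_\pi f\le\mathrm{KL}(\pi\|\pi')+\ln\mathbb E_{\pi'}e^f$.

**Fact 4** (Gaussian Poincaré inequality; Talagrand, 1996)**.** Let $G$ be Gaussian with covariance at most $\kappa I$. Then $\mathrm{Var}_G(f)\le\kappa\,\mathbb E_G\|\nabla f\|^2$ for smooth $f$. Moreover, every $\pi$ admits a coupling of $X\sim\pi$ and $Y\sim G$ with $\mathbb E\|X-Y\|^2\le2\kappa\,\mathrm{KL}(\pi\|G)$.

**Fact 5** (Mehler's formula)**.** Let $Q=\mathcal N(\mu,\Sigma)$, where $\Sigma$ has eigenvalues $s_j$. Let $\hat f_\alpha$ be the coefficients of $f\in L^2(Q)$ in the orthonormal Hermite basis along the eigenvectors of $\Sigma$. The diffusion of Lemma 3 is stationary and reversible, and
$$\mathbb Ef(W_0)f(W_t)=\sum_\alpha\hat f_\alpha^2\,e^{-t\sum_j\alpha_j/s_j}.$$
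If $X_0,X_1\sim Q$ are jointly Gaussian with cross-covariance $\Sigma\cos\theta$, then $\mathbb Ef(X_0)f(X_1)=\sum_\alpha\hat f_\alpha^2(\cos\theta)^{|\alpha|}$.

**Fact 6** (Girsanov's theorem)**.** Let $dX_t=v(X_t)dt+\sqrt2\,d\beta_t$ and $dY_t=v'(Y_t)dt+\sqrt2\,d\beta_t$ start at the same point, where $v,v'$ are locally Lipschitz with linear growth. Then
$$\mathrm{KL}\big(\mathrm{Law}(X_\eta)\,\|\,\mathrm{Law}(Y_\eta)\big)\le\tfrac14\int_0^\eta\mathbb E\|v(X_t)-v'(X_t)\|^2dt .$$
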